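# Stable Patterns Exponentially Close to Detailed Balance in Heterogeneous Compartmental Reaction-Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seslija, van der Schaft and Scherpen showed that balanced mass action networks have no nonuniform positive steady states in closed compartmental models, whatever the positive diagonal diffusion. We determine how accurately the balance must hold. For every reversible network on $N$ compartments, positive steady states remain uniform under an imbalance $e^{-O(N)}$, with constants depending only on the stoichiometry. The exponential order is optimal. For an enzyme reaction accompanied by its uncatalyzed conversion, every small imbalance $\varepsilon>0$ allows a stable pattern of large amplitude on $3\log_2(1/\varepsilon)+O(1)$ compartments, while $(1-o(1))\log_2(1/\varepsilon)$ compartments are necessary. On bounded Lipschitz domains of dimension at least two, every nonzero imbalance of this network allows linearly stable patterns of arbitrarily large amplitude. Both constructions choose the conserved totals and the diffusion coefficients, which depend on species and position.

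## 1. Introduction

Reaction and diffusion together can sustain concentration differences that diffusion alone would erase (Turing, 1952). For $m$ species in a heterogeneous medium $M\subset\mathbb R^n$ with an impermeable boundary, the usual model is

$$\frac{\partial x_i}{\partial t}=\operatorname{div}\big(d_i(\xi)\operatorname{grad}x_i\big)+f_i(x),\qquad i=1,\dots,m. \tag{1}$$

Seslija, van der Schaft and Scherpen (2014) treat reaction-diffusion systems in port-Hamiltonian form and discretize them on well-centered simplicial complexes. For *balanced* networks, those with a thermodynamic equilibrium, they show that the resulting compartmental model has no patterns. Their result allows a separate diffusion coefficient for each species on each edge.

Balance is an exact algebraic condition on the rate constants, and a weak coupling to a fuel destroys it. One expects the conclusion to survive, since dissipative structures are classically associated with a finite distance from equilibrium (Nicolis and Prigogine, 1977). Several results support this expectation. Yu (2022) proves that a robustly permanent complex-balanced system stays globally stable under sufficiently small perturbations. Zhang et al. (2022) find, in a three-species model, a critical driving force that remains positive for arbitrarily large diffusion ratios. Liang, De Los Rios and Busiello (2022) bound the logarithmic contrast of patterns in a two-species mass-conserving system by the driving force. Their later work (2024), which is the closest to ours, bounds steady states of general networks in terms of elementary flux modes. It is also known that giving the species different transport graphs can promote patterns (Kouvaris, Hata and Díaz-Guilera, 2015).

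We ask how much imbalance is tolerated on $N$ compartments, uniformly in the diffusion coefficients. We first prove that an exponentially small imbalance leaves all positive steady states uniform. We then add the uncatalyzed conversion to the enzyme example of Seslija et al., and show that an exponentially small imbalance can already sustain a stable pattern, even on a mesh of equilateral triangles. The rate constants are arbitrary apart from their imbalance. We choose only the diffusion coefficients and the conserved totals.

In the last part we carry the construction over to (1) for $n\ge2$. For this bimolecular network there is therefore no critical driving force, and no bound on contrast in terms of driving force, that holds in all media.

**Notation.** $\mathbb R^m_+$ is the open positive orthant. The logarithm $\operatorname{Ln}$, the sign function and quotients of vectors act entrywise, and $x^y=\prod_i x_i^{y_i}$. A matrix is Hurwitz if all its eigenvalues have negative real part.

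## 2. Nearly Balanced Reaction Networks

**Mass Action Kinetics.** Consider $r$ reversible reactions between complexes $y_\rho\ne y'_\rho$ in $\mathbb Z_{\ge0}^m$, with rate constants $k_\rho^\pm>0$. The stoichiometric matrix $S$ has columns $S_\rho=y'_\rho-y_\rho$, and

$$f(x)=Sv(x),\qquad v_\rho(x)=k_\rho^+x^{y_\rho}-k_\rho^-x^{y'_\rho}.$$

The flux $v(x)$ has the same signs as the affinity $A(x)=\operatorname{Ln}(k^+/k^-)-S^{\mathsf T}\operatorname{Ln}x$. We define the ***imbalance*** as

$$\varepsilon=\min_{x\in\mathbb R^m_+}\|A(x)\|_1 .$$

The network is balanced exactly when $\varepsilon=0$.

**Compartmental Model.** Take a connected graph on $N$ vertices, with volumes $V_j>0$ and conductances $w^i_{jl}=w^i_{lj}>0$ for species $i$ on the edge $jl$. The state $X=(x^1,\dots,x^N)$ obeys

$$V_j\dot x_i^j=\sum_{l\sim j}w^i_{jl}(x_i^l-x_i^j)+V_jf_i(x^j). \tag{2}$$

On the edge graph of a well-centered complex, with $V_j$ the volumes of the dual cells, the transport in (2) is that of the closed model of Seslija et al. Choosing the conductances amounts to choosing their diagonal diffusion matrix $R_d$.

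The ***amplitude*** of a positive state is $\max_{i,j,l}\ln(x_i^j/x_i^l)$. A ***pattern*** is a positive steady state of nonzero amplitude. The vector $\sum_jV_jx^j$ is conserved modulo $\operatorname{im}S$. We call a steady state ***stable*** if its Jacobian is Hurwitz on the perturbations that preserve these totals.

**Theorem 1** (Seslija et al., 2014). *On a well-centered complex, if $\varepsilon=0$, every positive trajectory of (2) that stays away from the boundary of the orthant converges to a uniform thermodynamic equilibrium. In particular, there are no patterns.*

## 3. Spatial Uniformity Near Balance

**Cycles and Affinities.** The following lemma is the elementary flux mode estimate of Liang et al. (2024), combined with Cramer's rule.

**Lemma 2.** *Let $\mathbb S$ be an integer matrix whose minors have modulus at most $\Delta\ge1$. If $\mathbb Sz=0$ and $\operatorname{sgn}z=\operatorname{sgn}(\theta-\mathbb S^{\mathsf T}\mu)$, then $\|\theta-\mathbb S^{\mathsf T}\mu\|_\infty\le\Delta\|\theta\|_1$.*

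**Proof.** Put $u=\theta-\mathbb S^{\mathsf T}\mu$ and let $u_i\neq0$. Every kernel vector is a sum, without cancellation, of nonzero kernel vectors of minimal support (Rockafellar, 1969). Choose a summand $g$ of $z$ with $g_i\ne0$. By Cramer's rule, a positive rescaling makes its entries integers of modulus at most $\Delta$. All products $g_lu_l$ are nonnegative, so $|u_i|\le g^{\mathsf T}u=g^{\mathsf T}\theta\le\Delta\|\theta\|_1$. ∎

Regard (2) as a single network with $mN$ species. Its stoichiometric matrix $\mathbb S$ has a copy of $S$ for each compartment, and a column $e_{(l,i)}-e_{(j,i)}$ for each species $i$ and each edge, oriented as $j\to l$. Let $z(X)$ be the flux vector, with entries $V_jv_\rho(x^j)$ and $w^i_{jl}(x_i^j-x_i^l)$. Steady states are the solutions of $\mathbb Sz(X)=0$.

Call a column *simple* if its nonzero entries consist of at most one $+1$ and at most one $-1$. A square matrix with simple columns has determinant $0$ or $\pm1$. The transport columns are simple, and $S_\rho$ is a sum of $q_\rho=\max(\|y_\rho\|_1,\|y_\rho'\|_1)$ simple columns. By multilinearity, the minors of $\mathbb S$ are bounded by

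$$\Delta=q^N,\qquad q=q_1\cdots q_r. \tag{3}$$

This is a case of an inequality of Schinzel (1978).

**Theorem 3.** *There is $c>0$, depending only on the complexes $y_\rho,y'_\rho$, such that for all rate constants, connected graphs, volumes and conductances:*

*(a) every positive steady state of (2) has amplitude at most $N^2q^N\varepsilon$;*

*(b) if $N^2q^N\varepsilon\le c$, then (2) has no patterns.*

*The same holds with $q^N$ replaced by any bound $\Delta\ge1$ on the minors of $\mathbb S$.*

**Proof.** Let $x^*$ attain the minimum defining $\varepsilon$. With $\theta^*=A(x^*)$ and $\mu=\operatorname{Ln}(x/x^*)$, we have $A(x)=\theta^*-S^{\mathsf T}\mu$. Let $X$ be a positive steady state. Apply Lemma 2 to $z(X)$, taking $\theta=\theta^*$ in each compartment and $\theta=0$ on the transport columns. This gives

$$\|A(x^j)\|_\infty\le N\Delta\varepsilon,\qquad \|\mu^j-\mu^l\|_\infty\le N\Delta\varepsilon\quad(j\sim l). \tag{4}$$

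Summing along paths proves (a).

For (b) we compare $X$ with a uniform steady state. Below, $C$ denotes constants that depend only on the complexes. Write $v=\Lambda A$, where $\Lambda(\mu)$ is the positive diagonal matrix of logarithmic means of the forward and reverse rates. For $\mu\in\mu^1+\operatorname{im}S$, the equation

$$S\Lambda(\mu)(\theta^*-S^{\mathsf T}\mu')=0$$

has a unique solution $\mu'\in\mu^1+\operatorname{im}S$, which depends continuously on $\mu$. Lemma 2, applied to $S$, confines $\mu'$ to the compact convex part of this affine space where $\|\theta^*-S^{\mathsf T}\mu'\|_\infty\le C\varepsilon$. Brouwer's theorem gives a fixed point $\bar\mu$. The corresponding $\bar x$ satisfies $f(\bar x)=0$ and $\|A(\bar x)\|_\infty\le C\varepsilon$.

Set $\nu^j=\mu^j-\bar\mu$. Since $\nu^1\in\operatorname{im}S$ and the graph is connected,

$$\|\nu\|_\infty\le CN\|\mathbb S^{\mathsf T}\nu\|_\infty . \tag{5}$$

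Since $S^{\mathsf T}\nu^j=A(\bar x)-A(x^j)$, (4) and (5) yield $\|\nu\|_\infty\le CN^2\Delta\varepsilon$. If $c$ is small, the numbers

$$t=y_\rho^{\mathsf T}\nu^j,\qquad t'=y_\rho'^{\mathsf T}\nu^j,\qquad \bar A=A_\rho(\bar x)$$

therefore lie in $[-1,1]$. For some $t''$ between $t$ and $t'$,

$$\frac{v_\rho(x^j)-v_\rho(\bar x)}{k_\rho^-\bar x^{y'_\rho}}=e^t-e^{t'}+(e^{\bar A}-1)(e^t-1)=e^{t''}\big(\theta^j_\rho-S_\rho^{\mathsf T}\nu^j\big),$$

where $\theta^j_\rho=e^{-t''}(e^{\bar A}-1)(e^t-1)$ satisfies $|\theta_\rho^j|\le C\varepsilon\|\nu\|_\infty$.

Extend this $\theta$ by zero on the transport columns. The vector $z(X)-z(\bar x,\dots,\bar x)$ lies in $\ker\mathbb S$ and has the signs of $\theta-\mathbb S^{\mathsf T}\nu$. Lemma 2 gives $\|\mathbb S^{\mathsf T}\nu\|_\infty\le(\Delta+1)\|\theta\|_1$. By (5),

$$\|\nu\|_\infty\le CN^2\Delta\varepsilon\,\|\nu\|_\infty .$$

For small $c$ this forces $\nu=0$. ∎

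**Remark 1.** Theorem 3 also covers state-dependent positive conductances, since they can be frozen at the steady state.

## 4. Chemical Example

Consider the network

$$X_1+X_2\ \underset{k_1^-}{\overset{k_1^+}{\rightleftharpoons}}\ X_3\ \underset{k_2^-}{\overset{k_2^+}{\rightleftharpoons}}\ X_1+X_4,\qquad X_4\ \underset{k_3^-}{\overset{k_3^+}{\rightleftharpoons}}\ X_2, \tag{6}$$

with enzyme $X_1$, substrate $X_2$, bound enzyme $X_3$ and product $X_4$. The first two reactions are the example of Seslija et al. The conserved totals are $Wx=(x_1+x_3,\ x_2+x_3+x_4)^{\mathsf T}$, and $\ker W=\operatorname{im}S$. The kernel of $S$ is spanned by $(1,1,1)^{\mathsf T}$, so

$$\varepsilon=\left|\ln\frac{k_1^+k_2^+k_3^+}{k_1^-k_2^-k_3^-}\right|.$$

Thus $\varepsilon$ measures the violation of the Haldane relation. Exchanging $X_2$ and $X_4$ changes the sign of the logarithm, so we may assume that it is nonnegative. We write $\vartheta=\tanh(\varepsilon/4)$.

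For (6), the bound (3) improves to $\Delta=2^N$. Indeed, if a minor uses both $S_1$ and $S_2$ in some compartment, we may replace $S_2$ by the simple column $S_1+S_2=-S_3$.

**Homogeneous Diffusion.** When all species see the same medium, (6) has no patterns at any imbalance. The reason is the monotone structure of such cycles (compare Angeli, De Leenheer and Sontag, 2010).

**Proposition 4.** *If $w^i_{jl}=d_iw_{jl}$ with $d_i>0$, the model (2) for the network (6) has no patterns.*

**Proof.** At a positive steady state put $u_i=d_ix_i$. Then $Wu$ is harmonic on the graph, hence constant. Choose $i\in\{2,3,4\}$ and $j,l$ maximizing $\delta=u_i^j-u_i^l$. If $\delta=0$, the state is uniform.

Suppose $\delta>0$. The differences between $j$ and $l$ of the other two of $u_2,u_3,u_4$ are at least $-\delta$ and sum to $-\delta$, so both are nonpositive. The difference of $u_1$ is opposite to that of $u_3$. Substitution in $f_2=v_3-v_1$, $f_3=v_1-v_2$ or $f_4=v_2-v_3$ gives $f_i(x^j)<f_i(x^l)$ in each case. But $x_i$ is maximal at $j$ and minimal at $l$, so (2) gives $f_i(x^j)\ge0\ge f_i(x^l)$. ∎

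**Equilibria.** For fixed $x_1>0$, the equation $f(x)=0$ is linear in $(x_2,x_3,x_4)$. Its positive solutions are given by

$$\frac{x_3}{x_2}=\frac{k_1^+}{k_1^-}\,\frac{x_1(x_1+c_3)}{x_1+c_2},\qquad \frac{x_4}{x_2}=\frac{k_1^+k_2^+}{k_1^-k_2^-}\,\frac{x_1+c_4}{x_1+c_2},$$

where

$$c_2=\frac{k_3^+(k_1^-+k_2^+)}{k_1^-k_2^-},\qquad c_3=\frac{k_3^+}{k_2^-}+\frac{k_3^-}{k_1^+},\qquad c_4=\frac{k_3^-(k_1^-+k_2^+)}{k_1^+k_2^+}.$$

Note that $\ln(c_2/c_4)=\varepsilon$. The quantity $a=\ln(x_3/x_2)$ ranges over $\mathbb R$ and satisfies $0<da/d\ln x_1<2$. With $b=\ln x_2$, the positive equilibria therefore form a surface

$$x=\phi(a,b)=\big(E(a),\ e^b,\ e^{a+b},\ e^{b+\Pi(a)}\big),\qquad (a,b)\in\mathbb R^2,$$

where $E'>0$ and

$$\Pi'(a)=\frac{(c_2-c_4)\,x_1(x_1+c_3)}{(x_1+c_4)(x_1^2+2c_2x_1+c_2c_3)},\qquad \int_{\mathbb R}\Pi'=\varepsilon. \tag{7}$$

All these equilibria are stable in a single compartment. To see this, put $g_1=k_1^+x_2+k_1^-$ and $g_2=k_2^-x_4+k_2^+$. In the coordinates $(x_2,x_4)$,

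$$f'(x)\big|_{\ker W}=-\begin{pmatrix}k_1^+x_1+g_1+k_3^-&g_1-k_3^+\\ g_2-k_3^-&k_2^-x_1+g_2+k_3^+\end{pmatrix}.$$

The trace is negative, and the determinant exceeds $(g_1+g_2)(k_3^++k_3^-)>0$. Since $Wf'=0$, zero is a semisimple double eigenvalue of $f'(x)$. Its spectral projection is $D\phi\,Q^{-1}W$, where $Q=W\,D\phi$. A direct calculation gives

$$z^{\mathsf T}Qz=E'z_1^2+x_4\Pi'z_1z_2+(x_2+x_4)z_2^2+x_3(z_1+z_2)^2 .$$

Hence $Q$ has positive definite symmetric part whenever

$$x_4\,\Pi'(a)^2\le4E'(a). \tag{8}$$

The next lemma supplies the operating points of our construction.

**Lemma 5.** *Let $K$ be an integer with $2^K\vartheta\ge4$, and put*

$$H(a,\eta)=\Pi(a+2^K\eta)-\Pi(a)-\eta .$$

*The equations $H=\partial_aH=0$ have*

*(i) a solution with $\eta\ge2\sqrt2\,\vartheta$ and $\partial_\eta H<0$;*

*(ii) a solution with $\eta=0$ and $\partial_\eta H>0$.*

**Proof.** With $\tau=\ln(x_1/\sqrt{c_2c_4})$,

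$$\frac{d\Pi}{d\tau}=\frac{\sinh(\varepsilon/2)}{\cosh(\varepsilon/2)+\cosh\tau}\ge\frac{\vartheta}{\cosh^2(\tau/2)},$$

because $u+u'\le(1+u)(1+u')/2$ for $u,u'\ge1$. Let $\mathcal J$ be the interval of values of $a$ where $\cosh^2(\tau/2)\le2$. Since $da/d\tau<2$, we have $\Pi'>\vartheta/4\ge2^{-K}$ on $\mathcal J$. Any $a\in\mathcal J$ gives (ii). Integration also shows that $\Pi$ increases by at least $2\sqrt2\,\vartheta$ across $\mathcal J$.

By (7), $\Pi'$ is positive and tends to zero at $\pm\infty$. For $t>0$, the equation $\Pi'=t$ is a cubic in $x_1$ whose leading and constant coefficients have the same sign. It has a negative root, and so at most two positive roots. Consequently $\Pi'$ increases strictly to its maximum and then decreases strictly.

For $0<t<\max\Pi'$, let $a_-<a_+$ be the solutions of $\Pi'=t$. The mean of $\Pi'$ on $[a_-,a_+]$ is continuous in $t$ and exceeds $t$. It tends to $\max\Pi'>2^{-K}$ as $t\to\max\Pi'$, and to zero as $t\to0$. Choose $t$ so that the mean equals $2^{-K}$, and set $a=a_-$ and $\eta=2^{-K}(a_+-a_-)$. Then $H=\partial_aH=0$ and $\partial_\eta H=2^Kt-1<0$. Finally, $t<2^{-K}$ implies $\mathcal J\subset[a_-,a_+]$, so $\eta=\Pi(a_+)-\Pi(a_-)\ge2\sqrt2\,\vartheta$. ∎

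## 5. Compartmental Patterns

Two compartments in chemical steady state with the same product concentration differ in $\ln x_2$ by at most $\varepsilon$, and they differ only if their enzyme concentrations do. We build a graph that multiplies this small difference by $2^K$ and converts it back into a difference in enzyme. The doubling step is a classical construction in a hexagonal three-web (Blaschke and Bol, 1938). Exponential gain from linearly many elements is also familiar from switched-capacitor converters (Makowski and Maksimović, 1995).

**The Ladder.** Let $\mathcal H_K$ be the graph whose $3K+2$ vertices are the points

$$U_p=(2^p,0),\quad Z_p=(0,2^p)\quad(0\le p\le K),\qquad Y_p=(2^p,2^p)\quad(0\le p<K).$$

For each $p<K$ it has the edges $U_pU_{p+1}$ and $Z_pZ_{p+1}$, and four edges joining $Y_p$ to $U_p,Z_p,U_{p+1},Z_{p+1}$. It also has the edge $U_0Z_0$ and the *return edge* $U_KZ_0$.

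A graph ***carries*** $\mathcal H_K$ if its vertices can be partitioned into nonempty connected classes, indexed by the vertices of $\mathcal H_K$, so that every edge of $\mathcal H_K$ is realized between the corresponding classes. For a connected graph this means that $\mathcal H_K$ is a minor.

The grid with columns $0,\dots,2K$ and rows $0,\dots,3$ carries $\mathcal H_K$. Assign row $0$ and column $0$ to $Z_0$. In column $h\ge1$, assign rows $1,2,3$ to $U_{\lfloor h/2\rfloor}$, $Y_{\lfloor(h-1)/2\rfloor}$ and $Z_{\lfloor h/2\rfloor}$, respectively. In particular, a parallelogram of equilateral triangles with $8K+4$ vertices carries $\mathcal H_K$, and this complex is well-centered.

In a graph carrying $\mathcal H_K$, label each vertex $j$ by the point $(\alpha_j,\beta_j)$ that indexes its class. Call an edge ***open*** for $X_1$, $X_2$ or $X_3$ if its ends have the same value of $\alpha$, $\beta$ or $\alpha+\beta$, respectively.

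**Lemma 6.** *Let $z^1,\dots,z^N\in\mathbb R^2$. The quantities $z_1$, $z_2$ and $z_1+z_2$ agree across all edges open for $X_1$, $X_2$ and $X_3$, respectively, if and only if*

$$z^j=B_j\zeta,\qquad B_j=\begin{pmatrix}1&0&\alpha_j\\0&1&\beta_j\end{pmatrix},$$

*for some $\zeta\in\mathbb R^3$, which is then unique.*

**Proof.** Sufficiency is immediate. Conversely, $z$ is constant on each class. The sums $z_1+z_2$ agree on $U_0$ and $Z_0$, so a unique $\zeta$ matches $z$ on these two classes. Now $Y_p$ shares $z_1$ with $U_p$ and $z_2$ with $Z_p$. Next, $U_{p+1}$ shares $z_2$ with $U_p$, and $Z_{p+1}$ shares $z_1$ with $Z_p$, while both share $z_1+z_2$ with $Y_p$. By induction, $z$ is determined everywhere. ∎

**Theorem 7.** *Let the rate constants of (6) be arbitrary with $\varepsilon>0$, and let $2^K\tanh(\varepsilon/4)\ge4$. On every graph carrying $\mathcal H_K$, with any volumes, there are constant positive conductances for which (2) has*

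*(a) a stable pattern of amplitude greater than $2^{K+1}\tanh(\varepsilon/4)\ge8$;*

*(b) a uniform positive steady state whose Jacobian has a positive eigenvalue.*

*The two steady states may have different conserved totals.*

**Proof.** We write (2) as

$$\dot X=F(X)-(\lambda_1L_1+\lambda_2L_2+\lambda_3L_3)X,$$

where $F$ collects the reaction terms and the $L_i$ are transport matrices, including the factors $V_j^{-1}$:

- $L_1$ has unit conductance for $X_1,X_2,X_3$ on their open edges;
- $L_2$ has unit conductance for $X_4$ on one edge $j_+j_-$, with $j_+$ in the class $U_K$ and $j_-$ in the class $Z_0$;
- $L_3$ has unit conductance for all species on all edges.

We choose $\lambda_1,\lambda_2,\lambda_3>0$ in this order.

*Step 1: an additional conservation law.* Let $\lambda_2=\lambda_3=0$. The states

$$x^j=\phi(a+\eta\alpha_j,\ b+\eta\beta_j),\qquad (a,b,\eta)\in\mathbb R^3, \tag{9}$$

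are steady, because each species has equal concentrations across its open edges. Define the linear map

$$\mathcal IX=(I_1,I_2,I_3)^{\mathsf T}=\sum_jV_jB_j^{\mathsf T}Wx^j .$$

Here $I_1,I_2$ are the totals, and

$$I_3=\sum_jV_j\big(\alpha_jx_1^j+\beta_jx_2^j+(\alpha_j+\beta_j)x_3^j+\beta_jx_4^j\big).$$

Both the reactions and transport along open edges conserve $I_3$.

Take $(a,\eta)$ from either part of Lemma 5. Take $b$ so negative that (8) holds in every compartment, and call the resulting state $\bar X$. The derivative of $\mathcal I$ with respect to $(a,b,\eta)$ at $\bar X$ is

$$G=\sum_jV_jB_j^{\mathsf T}Q_jB_j .$$

Its symmetric part is positive definite. Hence $G$ is invertible and $(G^{-1})_{33}>0$.

*Step 2: the family (9) is attracting.* We claim that $J=F'(\bar X)-\lambda_1L_1$ is Hurwitz on $\ker\mathcal I$ for small $\lambda_1>0$.

By Section 4, $F'(\bar X)$ has $2N$ eigenvalues in the open left half-plane and a semisimple zero eigenvalue of multiplicity $2N$. The latter splits into eigenvalues $\lambda_1\sigma+o(\lambda_1)$, where $\sigma$ runs, with multiplicity, over the eigenvalues of $-L_1$ compressed to $\ker F'(\bar X)$ by the spectral projection (Kato, 1976, Chapter II, §2.3). Parametrize this kernel by $(D\phi_jz^j)_j$. The compression is then $-\mathcal Q^{-1}\mathcal L$, where $\mathcal Q=\operatorname{diag}(V_jQ_j)$ and $\mathcal L$ is the symmetric matrix with quadratic form

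$$\sum\nolimits_1E'\,(z_1^j-z_1^l)^2+\sum\nolimits_2\bar x_2\,(z_2^j-z_2^l)^2+\sum\nolimits_3\bar x_3\,(z_1^j+z_2^j-z_1^l-z_2^l)^2 .$$

The sum $\sum_i$ runs over the edges $jl$ open for $X_i$. Symmetry holds because each coefficient $E'$, $\bar x_2$ or $\bar x_3$ has the same value at both ends of its edge. By Lemma 6, $\dim\ker\mathcal L=3$.

Suppose $-\mathcal Lz=\sigma\mathcal Qz$ with $\sigma\ne0$ and $z\neq0$. Then $z^*\mathcal Lz>0$ and $\operatorname{Re}z^*\mathcal Qz>0$, so $\operatorname{Re}\sigma<0$. The eigenvalue $\sigma=0$ is semisimple: if $\mathcal Lz=0$ and $\mathcal Qz\in\operatorname{im}\mathcal L$, then $z^*\mathcal Qz=0$ and $z=0$.

Thus, for small $\lambda_1$, the matrix $J$ has at least $4N-3$ eigenvalues in the open left half-plane. It maps into $\ker\mathcal I$, which has dimension $4N-3$, so the claim follows. Fix such a $\lambda_1$.

*Step 3: the return edge.* Now allow $\lambda_2>0$, and fix $I_1,I_2$ at their values at $\bar X$. In linear coordinates $(y,I_3)$ with $y\in\ker\mathcal I$, the system reads

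$$\dot y=g(y,I_3,\lambda_2),\qquad \dot I_3=\lambda_2\,\psi(y,I_3),\qquad \psi=x_4^{j_+}-x_4^{j_-}.$$

Here we used $\beta_{j_+}=0$ and $\beta_{j_-}=1$. At $\bar X$ and $\lambda_2=0$, the matrix $g_y$ is Hurwitz by Step 2. The solutions of $g(y,I_3,0)=0$ near $\bar X$ are therefore exactly the curve in (9) with the given totals. Along this curve $d\eta/dI_3=(G^{-1})_{33}$ at $\bar X$.

On the family (9),

$$\ln\big(x_4^{j_+}/x_4^{j_-}\big)=H(a,\eta).$$

Since $H=\partial_aH=0$ at $\bar X$, the function $\psi$ vanishes there, and its derivative along the curve is

$$\kappa:=\psi_{I_3}-\psi_yg_y^{-1}g_{I_3}=\bar x_4^{j_+}\,\partial_\eta H\,(G^{-1})_{33}\ne0 .$$

The implicit function theorem, applied to $g=\psi=0$, gives a steady state that tends to $\bar X$ as $\lambda_2\to0$. Its Jacobian in the coordinates $(y,I_3)$ has $4N-3$ eigenvalues near those of $g_y$, and its determinant is $\lambda_2(\kappa\det g_y+o(1))$. The remaining eigenvalue is therefore real and equals $\lambda_2(\kappa+o(1))$. For small $\lambda_2>0$ it has the sign of $\partial_\eta H$. Fix such a $\lambda_2$.

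*Step 4: positive conductances.* The steady state is hyperbolic for fixed totals, so it persists with the same stability type for small $\lambda_3>0$. The three parameters can be chosen to serve both parts of Lemma 5 at once.

In case (i) the steady state is stable. At $\bar X$, the values of $\ln x_3$ on $U_K$ and $U_0$ differ by $(2^K-1)\eta$. Since $\vartheta<1$, we have $K\ge3$, and so

$$(2^K-1)\eta\ge\tfrac78\cdot2\sqrt2\cdot2^K\vartheta>2^{K+1}\vartheta .$$

This strict inequality survives small perturbations, which proves (a).

In case (ii), $\bar X$ is uniform and hence steady for all conductances. By local uniqueness it is the continued steady state, which proves (b). ∎

**Corollary 8.** *For given rate constants of (6) with $\varepsilon>0$, let $N_*$ be the least $N$ for which some model (2) has a pattern. As $\varepsilon\to0$, uniformly in the rate constants,*

$$\log_2\frac1\varepsilon-2\log_2\log_2\frac1\varepsilon-O(1)\ \le\ N_*\ \le\ 3\log_2\frac1\varepsilon+O(1).$$

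*The same bounds hold for stable patterns. For stable patterns on well-centered planar complexes they hold with $3$ replaced by $8$.*

**Proof.** For the upper bounds take $K=\lceil\log_2(4/\vartheta)\rceil$ in Theorem 7, on $\mathcal H_K$ or on the equilateral parallelogram. For the lower bound, Theorem 3 with $\Delta=2^N$ gives $N_*^22^{N_*}\varepsilon>c$, and the upper bound controls the factor $N_*^2$. ∎

**Remark 2.** Seslija et al. use $(k_1^+,k_1^-,k_2^+,k_2^-)=(0.1,0.4,0.3,0.5)$. With $k_3^-=0.15$ and $k_3^+=1$, the network (6) is balanced and has no patterns. With $k_3^+=1.01$, Theorem 7 applies with $K=11$. A one percent change in one rate constant thus allows a stable pattern on 35 compartments in which $x_3$ varies by a factor greater than $e^{10}$.

## 6. Reaction-Diffusion Dynamics

We now realize these patterns in (1) by means of thin resistive layers, a standard device of variational convergence (Attouch, 1984). Steady states are weak solutions in $H^1\cap L^\infty$, and amplitudes are defined by essential suprema and infima. A steady state is ***linearly stable*** if every eigenvalue of the linearization, on perturbations $y$ with $W\int_My=0$, has negative real part.

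**Theorem 9.** *Let $M\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain. Let the rate constants of (6) satisfy $\varepsilon>0$, and let $\Theta>0$. There are positive functions $d_1,\dots,d_4$, each taking finitely many values, for which (1) with zero boundary flux has a linearly stable steady state that is bounded away from zero and has amplitude greater than $\Theta$.*

**Proof.** Choose $K$ with $2^K\vartheta\ge\max(4,\Theta)$. Place a closed block of $(2K+1)\times4\times1\times\dots\times1$ congruent cubes in the interior of $M$. These cubes and the rest of $M$, which is connected, are our compartments, with their Euclidean volumes. Two compartments are adjacent if their interface $\Gamma_{jl}$ has positive area. This graph carries $\mathcal H_K$.

Theorem 7 provides conductances and a stable pattern, which we view as a piecewise constant function $x^0$. Fix $\gamma\ge1$ such that $\gamma x^0+f(x^0)$ is positive.

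*Step 1: the medium.* For small $\delta>0$, the *wall* is the $\delta$-neighborhood of the interfaces in the maximum norm. The *cores* are the parts of the compartments outside the wall. The *slab* over a facet of a cube consists of the points within $\delta$ of its hyperplane whose projections lie in the facet, farther than $\delta$ from its relative boundary. The rest of the wall has volume $O(\delta^2)$. Set

$$d_i=\begin{cases}1/\delta&\text{on the cores},\\ 2\delta\,w^i_{jl}/|\Gamma_{jl}|&\text{on the slabs over }\Gamma_{jl},\\ \delta&\text{elsewhere}.\end{cases}$$

Let $L_\delta$ be the operator of the form $\mathcal E_\delta(x)=\sum_i\int d_i|\nabla x_i|^2$ on $H^1$, and put $R_\delta=(\gamma+L_\delta)^{-1}$. On functions that are constant on compartments, let $L_0$ be the operator of the form $\mathcal E_0(x)=\sum_i\sum_{jl}w^i_{jl}|x_i^j-x_i^l|^2$, where $jl$ runs over the edges. Let $R_0$ be averaging over compartments followed by $(\gamma+L_0)^{-1}$. Constants below do not depend on $\delta$.

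*Step 2: uniform bounds.* With $\omega=2n/(n-1)$,

$$\|x\|_\omega^2\le C\big(\mathcal E_\delta(x)+\|x\|_2^2\big). \tag{10}$$

On the cores, which are uniformly Lipschitz, this is the Sobolev inequality. Cover the wall, with bounded overlap, by cubes $\mathcal C$ of side $10\delta$ parallel to the block. At least the fraction $(4/5)^n$ of each lies in the cores. The scaled Sobolev–Poincaré inequality gives

$$\|x\|_{L^\omega(\mathcal C)}\le C\|x\|_{L^\omega(\mathcal C\cap\text{cores})}+C\delta^{1/2}\|\nabla x\|_{L^2(\mathcal C)} .$$

Summing the $\omega$-th powers, and using $\omega>2$ and $d_i\ge\delta/C$, proves (10).

Put $s=2n$. Let $u$ be a component of $\pm R_\delta g$, and let $\chi(t)=|\{u>t\}|$. Testing the equation with $(u-t)_+$ and using (10) yields

$$(t'-t)^\omega\chi(t')\le C\|g\|_s^\omega\,\chi(t)^{\,n/(n-1)}\qquad(t'>t\ge0).$$

The last exponent exceeds one, so Stampacchia's iteration lemma (Kinderlehrer and Stampacchia, 1980, Lemma II.B.1) shows that $\chi$ vanishes above $C\|g\|_s$. That is,

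$$\|R_\delta g\|_\infty\le C\|g\|_s. \tag{11}$$

*Step 3: convergence of the resolvents.* Suppose that $\mathcal E_\delta(x_\delta)+\|x_\delta\|_2^2$ is bounded as $\delta\to0$. The gradients tend to zero in $L^2$ on the cores. Along a subsequence, $x_\delta$ and its traces therefore approach a constant on each core. By (10), the $L^2$ norm on the wall tends to zero. So $x_\delta$ converges in $L^2$ to a function $x$ that is constant on compartments. The Cauchy–Schwarz inequality across the slabs gives $\mathcal E_0(x)\le\liminf\mathcal E_\delta(x_\delta)$.

Conversely, let $x$ be constant on compartments. Extend it outside $M$ by its outer value, and let $x_\delta(\xi)$ be its mean over $\xi+(-\delta,\delta)^n$. This function is constant on the cores, linear across the slabs, and has gradient $O(1/\delta)$ elsewhere. Hence $x_\delta\to x$ in $L^2$ and $\mathcal E_\delta(x_\delta)=\mathcal E_0(x)+O(\delta)$.

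Now $R_\delta g$ minimizes $\mathcal E_\delta(x)+\gamma\|x\|_2^2-2\langle g,x\rangle$. The two facts just proved show that $R_\delta g_\delta\to R_0g$ in $L^2$ whenever $g_\delta\to g$ weakly in $L^2$. As $R_0$ has finite rank, $R_\delta\to R_0$ in the operator norm of $L^2$. By (11) and Hölder's inequality,

$$\|R_\delta-R_0\|_{L^s\to L^{2s}}\to0 . \tag{12}$$

*Step 4: the steady state.* Steady states are the zeros of

$$\Phi_\delta(x)=x-R_\delta\big(\gamma x+f(x)\big).$$

Let $\mathcal Y=\{y\in L^{2s}:W\int y=0\}$. Since $\int R_\delta g=\gamma^{-1}\int g$ and $Wf=0$, the map $\Phi_\delta$ sends $x^0+\mathcal Y$ into $\mathcal Y$. Since $f$ is quadratic, (12) shows that $\Phi_\delta\to\Phi_0$ in $C^1$ on bounded sets.

We have $\Phi_0(x^0)=0$, and $\Phi_0'(x^0)$ is the identity plus an operator of finite rank. Its kernel in $\mathcal Y$ consists of null vectors of the compartmental Jacobian with zero totals, so it is trivial. Thus $\Phi_0'(x^0)$ is invertible on $\mathcal Y$, and the contraction principle gives zeros $x^\delta\to x^0$ in $L^{2s}$.

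By (11), $x^\delta-R_\delta(\gamma x^0+f(x^0))\to0$ uniformly. By the maximum principle, the components of the subtracted term lie between two fixed positive constants. So $x^\delta$ is uniformly bounded and bounded away from zero for small $\delta$. Convergence in $L^{2s}$ shows that its amplitude eventually exceeds $\Theta$.

*Step 5: stability.* Suppose that, along a sequence $\delta\to0$,

$$-L_\delta y_\delta+f'(x^\delta)y_\delta=\sigma_\delta y_\delta,\qquad \|y_\delta\|_2=1,\quad W\!\int y_\delta=0,\quad \operatorname{Re}\sigma_\delta\ge0 .$$

Pairing with $y_\delta$ bounds both $\mathcal E_\delta(y_\delta)$ and $|\sigma_\delta|$. By Step 3, along a subsequence $\sigma_\delta\to\sigma$ and $y_\delta\to y\ne0$ in $L^2$, with $y$ constant on compartments. Pass to the limit in

$$y_\delta=R_\delta\big((\gamma-\sigma_\delta+f'(x^\delta))y_\delta\big).$$

It follows that $y$ is an eigenvector of the compartmental Jacobian with zero totals and $\operatorname{Re}\sigma\ge0$. This contradicts the stability of $x^0$. ∎

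## 7. Concluding Observations

The absence of patterns in balanced compartmental networks extends to an imbalance $e^{-O(N)}$, and for the network (6) it fails at an imbalance $e^{-\Omega(N)}$. For this network in two or more dimensions, no positive imbalance is tolerated in all media. The exact base of the exponential remains open. Corollary 8 places it between $2^{1/3}$ and $2$.

Theorem 3 concerns positive steady states and does not assert convergence of trajectories. The patterns use widely separated conductances, whose ratios we have not estimated. By Proposition 4, some species-dependent heterogeneity is necessary for (6), and it would be useful to know how much is needed at a given imbalance.
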